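# THE COST OF RIEMANNIAN STATIONARITY IN QUANTUM CIRCUITS WITH A FIXED NUMBER OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum Natural Gradient (QNG) measures gradients in the Fubini–Study metric, regularized by adding $\epsilon I$. A recent analysis gives the same bound, $O(\epsilon^{-2}\delta^{-1})$ iterations, for driving the squared natural gradient below $\delta$ and for doing so blockwise on commuting strata. We determine the optimal power of $1/\epsilon$ in the query complexity of both tasks. We fix the number of parameters, take generators and observable of norm at most one, and let each query return the cost, gradient and metric to precision polynomially small in $\epsilon\delta$.

For the full metric, with at least 22 parameters and $\delta$ bounded away from the trivial value 4, the complexity is $\tilde\Theta((\epsilon\delta)^{-1/2})$. The lower bound applies to quantum algorithms. It holds even at constant $\delta$, where Euclidean stationarity takes constantly many queries. It uses two commuting strata, the second of which has no effect on the cost. For explicit circuits, with $\epsilon$ written in binary, the construction also gives CLS-hardness. For the blockwise task at fixed $\delta$, we give a deterministic algorithm using $O(\epsilon^{-\kappa})$ queries for every $\kappa>0$. The optimal exponents are therefore $1/2$ and $0$.

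## 1 INTRODUCTION

QNG (Stokes et al., 2020) adapts the natural gradient of Amari (1998) to quantum circuits. The metric of a circuit can be singular, so one adds $\epsilon I$ before inverting it. A small $\epsilon$ preserves more of the geometry, and we ask what this costs.

Anonymous (2026) proves two convergence results for the regularized metric. Their Corollary 1 treats Riemannian gradient descent. Their Theorem 3 treats DFS-QNG, which updates one block of commuting generators, or *stratum*, at a time. For $P$ generators and an observable of norm at most one, both bounds read $O(P^3\epsilon^{-2}\delta^{-1})$. That paper calls its smoothness constant conservative and leaves its improvement open. The two results certify different quantities: the first uses the full metric, and the second uses only its diagonal blocks. We show that this changes the exponent achievable by any algorithm.

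Existing lower bounds do not decide the question. Finding global minima of circuit costs is NP-hard (Bittel & Kliesch, 2021), as is finding local minima (Koh et al., 2026), but approximate stationarity is a weaker goal. Bhattacharjee et al. (2026) show that computing one natural-gradient step can be hard, whereas our oracle supplies the gradient and metric. Euclidean stationarity has classical lower bounds (Vavasis, 1993; Carmon et al., 2020; Bubeck & Mikulincer, 2020), quantum lower bounds (Zhang & Li, 2023), and hardness results (Fearnley et al., 2021; Hollender & Zampetakis, 2023). These require high accuracy relative to the smoothness and range of the objective. Our costs have uniformly bounded derivatives, and our lower bound holds at constant accuracy.

**Contributions.**

First, we prove that every classical or quantum algorithm needs $\tilde\Omega((\epsilon\delta)^{-1/2})$ finite-precision queries to reach $\delta$-stationarity in the full metric, for $\delta$ bounded away from 4 (Theorem 1). The circuits have 22 parameters, two strata, and logarithmically many qubits. We know of no earlier lower bound in terms of $\epsilon$ that applies to all algorithms for this problem.

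Second, we remove the black box. For explicit circuits of the same form and $\epsilon$ written in binary, the problem is CLS-hard at every fixed $\delta\in(0,4)$ (Theorem 2).

Third, we match the lower bound up to logarithms for fixed $P$ (Theorem 3). This part is a routine use of high-order models.

Fourth, we show that blockwise stationarity takes only $\epsilon^{-o(1)}$ queries for fixed $P$ and $\delta$ (Theorem 4). In particular, one stratum cannot give a polynomial lower bound at fixed $\delta$.

Table 1: Exponent of $1/\epsilon$ for fixed $P\ge22$ and fixed $\delta\in(0,4)$. The first row counts iterations and the others count evaluations.

| | Full metric | Blockwise |
|---|---|---|
| Anonymous (2026) | $2$ | $2$ |
| Euclidean gradient descent to gradient norm $\sqrt{\epsilon\delta}$ | $1$ | $1$ |
| Order-$p$ method (Birgin et al., 2017), same target | $\frac12+\frac1{2p}$ | $\frac12+\frac1{2p}$ |
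| **Optimal exponent (this paper)** | $\mathbf{1/2}$ | $\mathbf 0$ |

## 2 GEOMETRIC SETUP AND QUERY MODEL

### 2.1 Stratified Circuits and Their Metrics

**Definition 1 (Normalized Stratified Circuit).** Partition $\{1,\dots,P\}$ into strata $\Theta_1,\dots,\Theta_S$. Let $\mathfrak g_j$ be Hermitian generators with $\|\mathfrak g_j\|\le1$ that commute within each stratum. For $\theta\in\mathbb R^P$, fixed unitaries $W_s$, and an observable with $\|\hat O\|\le1$, set

$$U_s(\theta)=e^{-i\sum_{j\in\Theta_s}\theta_j\mathfrak g_j},\qquad \psi(\theta)=W_SU_S(\theta)\cdots W_1U_1(\theta)\psi_0,\qquad \mathcal L=\langle\psi|\hat O|\psi\rangle .$$

Strata may be singletons, so commutativity alone excludes no circuit. The metric $g(\theta)$ is given by

$$v^\top g\,v=\|\partial_v\psi\|^2-|\langle\psi|\partial_v\psi\rangle|^2.$$

We write $g_s$ for its block on $\Theta_s$, and $\bar g=\bigoplus_s g_s$. Every partial derivative of $\psi$, of any order, has norm at most one. Hence the partial derivatives of $\mathcal L$ of order $k$ are bounded by $2^k$, and $\|\nabla^2\mathcal L\|\le4P$.

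### 2.2 Stationarity and Oracles

**Definition 2 (Full and Blockwise Stationarity).** Let $0<\epsilon\le1$. A point is *$\delta$-stationary* if

$$\mathcal G(\theta):=\nabla\mathcal L^\top(g+\epsilon I)^{-1}\nabla\mathcal L=\max_{v\ne0}\frac{(\partial_v\mathcal L)^2}{v^\top gv+\epsilon|v|^2}\le\delta. \tag{1}$$

It is *blockwise $\delta$-stationary* if the same holds with $\bar g$ in place of $g$.

These are the quantities in Corollary 1 and Theorem 3 of Anonymous (2026), evaluated at a single point. Since $(\partial_v\mathcal L)^2\le4v^\top gv$, every point is 4-stationary. Throughout, $\tau=\sqrt{\epsilon\delta}$.

**Definition 3 (Query Model).** A *$\zeta$-oracle* is any fixed map that assigns to each $\theta$ approximations of $\mathcal L(\theta)$, $\nabla\mathcal L(\theta)$ and $g(\theta)$ with entrywise error at most $\zeta$. An algorithm knows the partition and $\epsilon,\delta,\zeta$, and must succeed for every $\zeta$-oracle. Computation between queries is free. A quantum algorithm may query in superposition. It may also apply any $W_s^{\pm1}$, with or without a control, at the cost of one query.

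## 3 HARDNESS FROM TWO COMMUTING STRATA

This section shows that a circuit can have a small Euclidean gradient and a nearly maximal natural gradient at the same time, and that escaping this situation can be hard.

### 3.1 A Stratum That Changes Only the Metric

Our circuits act on a position register and one signal qubit. The first stratum translates a wave packet to a position $\alpha\in\mathbb R^{11}$. A fixed gate rotates the signal qubit by a small position-dependent angle $F(x)$. The second stratum translates the packet by $\beta$. We measure only the signal qubit, so the cost does not depend on $\beta$.

Now increase $\alpha$ and decrease $\beta$ at the same rate, in the direction of $\nabla F$. The packet stays almost still while the signal qubit turns at speed $|\nabla F|$. Using this direction in (1) gives approximately

$$\frac{4|\nabla F|^2}{|\nabla F|^2+2\epsilon}.$$

Stationarity thus forces $|\nabla F|=O(\tau)$, even when $\delta$ is constant.

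For this to work, $\nabla F$ must be nearly constant across the packet *relative to its own size*. We arrange that $\|\nabla^2F\|$ is a small multiple of $|\nabla F|$, a form of the generalized smoothness of Zhang et al. (2020). The position register is also periodic, which forces $F$ to have maxima and saddles as well as minima. We hide all of them at the ends of long paths.

### 3.2 Query Complexity and Explicit Circuits

**Theorem 1 (Query Lower Bound).** *For each $\delta_0\in(0,4)$ there is $c>0$ with the following property. Let $0<\delta\le\delta_0$, $\tau\le1/2$, $0<\zeta\le\tau^3$ and $\ell=\ln(1/\zeta)$, and assume $\tau\ell^4\le c$. There is a family of normalized circuits with $P=22$, $S=2$ and $O(\log(1/\tau))$ qubits on which every randomized or quantum algorithm that finds a $\delta$-stationary point with probability at least $2/3$ needs, in the worst case, at least*

$$\frac{c}{\sqrt{\epsilon\delta}\;\ell^4}$$

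*queries. The circuits differ only in $W_1$, and the algorithm may know everything else.*

The theorem accepts any stationary point, whatever its cost, and allows queries anywhere in $\mathbb R^{22}$. It also covers the unregularized metric, because the maximum in (1) grows as $\epsilon$ decreases. For $\epsilon=0$, with the pseudoinverse and constant $\delta$, the family with $\zeta=\tau^3$ requires a number of queries exponential in the number of qubits.

**Theorem 2 (Hardness for Explicit Circuits).** *Fix $\delta\in(0,4)$. Given $\epsilon$ in binary and a normalized circuit with $P=22$ and $S=2$, whose state preparation and fixed unitaries are lists of elementary gates, finding a $\delta$-stationary point is hard for $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$. This holds when each generator is a weighted sum of single-qubit $\sigma_Z$ operators and the observable is $\sigma_X$ on one qubit.*

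Both theorems are proved in Appendices A–C. Hiding a solution along a path is standard in local search (Aaronson, 2006), and we use the random walk with a clock of Zhang (2006). Hollender & Zampetakis (2023) built periodic hard objectives in two dimensions. That a nearly linear phase shifts a packet's momentum is the principle behind the gradient algorithm of Jordan (2005). The new step is to use the second stratum to turn high Euclidean accuracy into constant Riemannian accuracy.

## 4 A MATCHING UPPER BOUND

The derivative bounds of Section 2.1 allow us to learn the cost on a unit cube from polylogarithmically many values. Each cube then yields either a decrease of order $\tau$ or a point with $|\nabla\mathcal L|\le\tau$. This follows the idea of Birgin et al. (2017), with the order growing as $\log(1/\tau)$.

**Theorem 3 (Upper Bound).** *Fix $P$. For sufficiently small $\tau$ and $\zeta\le\tau^3$, a deterministic algorithm finds a $\delta$-stationary point of any normalized circuit using $O(\tau^{-1}\log^P(1/\tau))$ queries.*

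The proof is in Appendix D. Padding the circuits of Theorem 1 with zero generators gives the following consequence.

**Corollary 1 (Optimal Rate).** *Fix $P\ge22$, $\delta_0\in(0,4)$ and $a\ge3$, and let $\zeta=\tau^a$. As $\tau\to0$ with $\delta\le\delta_0$, the deterministic, randomized and quantum query complexities of $\delta$-stationarity are all $\tilde\Theta((\epsilon\delta)^{-1/2})$.*

## 5 BLOCKWISE STATIONARITY IN SUBPOLYNOMIALLY MANY QUERIES

The hard direction above moves two strata at once, and the blockwise criterion cannot see this cancellation. We now show that no other construction gives a polynomial lower bound for that criterion when $P$ and $\delta$ are fixed.

**Theorem 4 (Blockwise Upper Bound).** *Fix $P$, $\delta\in(0,1]$ and $\kappa>0$. For $\zeta\le\epsilon\delta/(2000P)$, a deterministic algorithm finds a blockwise $\delta$-stationary point of any normalized stratified circuit using $O(\epsilon^{-\kappa})$ queries. The constant depends only on $P,\delta,\kappa$.*

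Larger $\delta$ only makes the task easier. For $S=1$ the two criteria coincide. At fixed $\delta$, two is therefore the smallest number of strata for which Theorem 1 can hold.

The difficulty is that each block $g_s$, although constant along its own stratum, changes when earlier strata move. Our algorithm records the directions taken by short descents in a convex body. It then searches a multiple of that body for a longer step.

Let $\tilde{\mathcal L}$ be the cost reported by the oracle, let $Q=[-1,1]^P$, and let $\|\cdot\|_A$ be the norm whose unit ball is the symmetric convex body $A$. Set

$$n=\lceil3P/\kappa\rceil,\quad R_0=\frac{\epsilon\delta}{200P},\quad K=\lceil(3/R_0)^{1/n^2}\rceil,\quad M=K^n,\quad R_k=K^kR_0 .$$

The routine $\mathrm{Descend}_0$ either halts the whole computation at a blockwise stationary point or takes one block-diagonal QNG step. It is specified in Appendix E. We run $\mathrm{Descend}_{n^2}$ from any point.

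**Algorithm 1** $\mathrm{Descend}_k(\theta)$, for $k\ge1$

1. Set $R=R_{k-1}$ and $A\leftarrow Q$.
2. Repeat the following *phase*.
   - **Search.** Take a maximal $(R/M)$-separated set $\mathcal N\subseteq6KRA$ containing $0$, in the norm $\|\cdot\|_A$. Move $\theta$ by the $u\in\mathcal N$ that minimizes $\tilde{\mathcal L}(\theta+u)+\frac14\|u\|_A$.
   - **Descend.** Call $(\theta,E)\leftarrow\mathrm{Descend}_{k-1}(\theta)$ repeatedly until $E\not\subseteq2A$. Then set $A\leftarrow\operatorname{conv}(A\cup E)$.
3. After each search, and after each call and any update of $A$ it triggers, check whether $\tilde{\mathcal L}$ has fallen by at least $KR$ since step 1. If so, return $(\theta,10A)$.

After a search, only constantly many calls in the phase can return a body of volume comparable to $A$, since the search would otherwise have found their progress. Calls that return small bodies are cheap by induction. Appendix E gives the proof.

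## 6 LIMITATIONS AND CONCLUSION

For a fixed number $P\ge22$ of parameters, the factor $\epsilon^{-2}$ in the two guarantees of Anonymous (2026) can be reduced to $\epsilon^{-1/2+o(1)}$ and $\epsilon^{-o(1)}$ respectively, and neither exponent can be lowered. The difference comes from cancellation between strata, and appears even though each stratum is flat.

These are worst-case results for noiseless circuits, and they count finite-precision queries. An exact geodesic step is charged for the queries used to compute it. The upper bounds do not count measurement shots, depend badly on $P$, and are not proposed as practical optimizers. In particular, Theorem 4 is not a faster rate for DFS-QNG itself. Our hard generators have finely spaced spectra. We leave open whether the lower bound holds for single Pauli generators with $P$ growing polylogarithmically in $1/\epsilon$.

**AI use statement.** This paper was written by an AI system. Its proofs have not been checked by a human or a proof assistant.

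# APPENDIX

## A A PERIODIC LANDSCAPE WITH HIDDEN CRITICAL POINTS

We first dig trenches in a function on $\mathbb R^6$. We then insert a copy at every critical point of a periodic function on $\mathbb R^{11}$. Here $C$ denotes absolute constants.

**Profiles.** Let $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. In between, let $\chi=1/(1+e^z)$ with $z(r)=\frac1{2-r}-\frac1{r-1}$. This function is smooth, and $\chi'=-\chi(1-\chi)z'<0$ on $(1,2)$.

With $h=\min(r-1,2-r)$, differentiation gives $|\chi''|\le Ch^{-2}|\chi'|$ and $|\chi'|\le Ch^{-2}e^{-1/h}$. Separating the cases $1/h\le2\ell$ and $1/h>2\ell$ yields

$$|\chi''|\le C\big(\ell^2|\chi'|+e^{-\ell}\big)\qquad(\ell\ge1). \tag{2}$$

Define $b_0$ by $b_0(0)=0$, with $b_0'(t)=(3t-t^3)/2$ on $[-1,1]$ and $b_0'(t)=\operatorname{sign}t$ elsewhere. Define $a$ by $a(-2)=0$ and $a'(t)=1+b_0'(2t+3)$. Then $a$ is nondecreasing, vanishes for $t\le-2$, and has slope 2 for $t\ge-1$.

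Fix an integer $\nu\ge20(1+\|\chi'\|_\infty+\|\chi''\|_\infty)$ such that $\nu|\chi'|\ge2$ wherever $\frac14\le\chi\le\frac34$.

**Tracks.** A *track system of size $T$* is a finite family of $C^2$ curves $\gamma:\mathbb R\to\mathbb R^5$. Each has an active interval $[t^-,t^+]$ and is constant on either side of it. We require the following.

1. Each track satisfies $\|\gamma'\|_1\le\frac14$, $|\gamma''|\le1$, $|\gamma|\le T$ and $2\nu\le t^+\le T$.
2. One *main* track has $t^-=-\infty$ and $\gamma(t)=0$ for $t\le\nu$. All others have $t^-\ge2\nu$.
3. Two tracks are more than 4 apart at every time within distance 2 of both active intervals.

The finite points $(t^\pm,\gamma(t^\pm))$ are the *tips*. With $\chi(-\infty)=1$, put

$$V(t,y)=a(t)\sum_\gamma\chi(t-t^+)\,\chi(t^--t)\,\chi(|y-\gamma(t)|).$$

The summands have disjoint supports. The function $V$ is supported within distance $CT$ of the origin, and $|V|+|\nabla V|\le CT$.

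**Periodization.** Let $m\ge C_0T$, where $C_0$ is a large absolute constant. Define the $2m$-periodic function $b$ by $b(0)=0$ and $b'(mk+\xi)=(-1)^kb_0'(\xi)$ for $k\in\mathbb Z$ and $|\xi|\le m/2$.

Every $k\in\mathbb Z^{11}$ has six coordinates of equal parity. Choose such a set $I=I(k)$, depending only on $k$ modulo 2, and let $\varsigma=(-1)^{k_i}$ for $i\in I$. On the cell $x=mk+\xi$, $\|\xi\|_\infty\le m/2$, define

$$H(x)=\sum_{i=1}^{11}b(x_i)-\varsigma\,\omega\,V(\xi_I),\qquad\omega=\chi(8|\xi_{I^c}|/m).$$

The last term is supported in $\|\xi\|_\infty\le m/4$. Thus $H$ is $C^2$ and $2m$-periodic, with $|H|\le Cm$ and $|\nabla H|\le CT$. Let $\mathcal Z$ be the set of points $mk+\xi$ with $\|\xi\|_\infty\le m/4$ and $\xi_I$ within distance 3 of a tip.

**Lemma 1 (Landscape).** *If $\ell\ge\max(1,\ln T)$, then outside $\mathcal Z$,*

$$|\nabla H|\ge\tfrac15,\qquad\|\nabla^2H\|\le C\ell^2|\nabla H|.$$

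*Proof.* **Step 1: six dimensions.** Let $H_0=b_0(t)+\sum_ib_0(y_i)-V$, and consider a point farther than 3 from every tip. Near this point, either $t>\nu$ and $V=0$, or $V=a(t)\chi(r)$ with $r=|y-\gamma(t)|$ for one track. In the first case $\partial_tH_0=1$. The second case splits into three ranges.

- For $t\le-1$, we have $\gamma=0$ and $\partial_tH_0=-1-a'\chi\le-1$.
- For $-1\le t\le\nu$, again $\gamma=0$. If $r\le1$, then $\partial_tH_0=b_0'(t)-2\le-1$. If $r\ge1$, the radial derivative in $y$ is
$$\sum_ib_0'(y_i)y_i/r-a\chi'(r)\ge b_0'(1/\sqrt5)/\sqrt5>\tfrac14 .$$
- For $t\ge\nu$, the derivative along $(1,\gamma')$ is $1+\sum_i\gamma_i'b_0'(y_i)-2\chi(r)$. Its modulus is at least $\frac14$ unless $\frac14<\chi(r)<\frac34$. In that event, $|\nabla_yH_0|\ge2\nu|\chi'(r)|-\sqrt5>1$.

Since $|(1,\gamma')|\le\frac54$, we obtain $|\nabla H_0|\ge\frac15$ in every case.

Where $1\le r\le2$, the first two derivatives of $r$ are bounded. So are $a'$ and $a''$, and $a\le Ce^\ell$ on the support of $V$. By (2),

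$$\|\nabla^2V\|\le C(1+a|\chi'|+a|\chi''|)\le C\ell^2(1+|\nabla_yV|). \tag{3}$$

**Step 2: eleven dimensions.** If $|\xi_{I^c}|\le m/8$, then $\nabla_IH=\varsigma\nabla H_0(\xi_I)$, so Step 1 applies. Otherwise some $i\notin I$ has $|\xi_i|\ge1$, and $|\partial_iH|\ge1-CT/m\ge\frac12$. This proves the gradient bound.

Where $\|\xi\|_\infty>m/4$, the Hessian is bounded by $C$. At the other points outside $\mathcal Z$, we have

$$\|\nabla^2H\|\le C+\omega\|\nabla^2V\|,\qquad\omega|\nabla_yV|\le|\nabla H|+\sqrt5.$$

Combining these with (3) and $|\nabla H|\ge\frac15$ finishes the proof. □

## B FROM THE LANDSCAPE TO A CIRCUIT

This appendix makes the argument of Section 3.1 precise.

**Lemma 2 (Circuit Realization).** *Fix $\delta_0\in(0,4)$. There are constants $C_1,c_1>0$ with the following property. Let $0<\delta\le\delta_0$, $\tau\le\frac12$, $\zeta\le\tau^3$, $\ell=\ln(1/\zeta)$ and $\lambda=C_1\ell^4$. For each track system of size $T\le c_1/(\tau\lambda)$, there are a choice of $m\in[C_0T,2C_0T]$ and a normalized two-stratum circuit on $O(\log(1/\tau))$ qubits, with parameters $(\alpha,\beta)\in\mathbb R^{11}\times\mathbb R^{11}$, such that:*

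*(a) every $\delta$-stationary point satisfies $\operatorname{dist}(\alpha/\lambda,\mathcal Z)\le1$;*

*(b) a valid $\zeta$-oracle answer at $(\alpha,\beta)$ can be computed from the restriction of $H$ to the unit ball about $\alpha/\lambda$.*

*For given $T$, only $W_1$ depends on the tracks. It rotates one qubit by an angle determined by $H(x/\lambda)$, controlled on a position $x$.*

*Proof.* **Step 1: scales.** Choose $\eta\in(0,\frac14)$ so small that

$$\vartheta:=4(1-2\eta)^2-\delta_0(1+\eta)^2>0,$$

and put $C_2=10/\sqrt\vartheta\ge5$. We will take $C_1$ large and then $c_1$ small. Since $T\ge1$, this makes $\tau\ell^4$ as small as we wish. Also $\ell\ge2$ and $T\le e^\ell$.

Let $N$ be the power of two in $[\tau^{-2},2\tau^{-2})$. Choose $m\in[C_0T,2C_0T]$ so that $2m\lambda/\pi$ is a power of two. This number is $O(c_1/\tau)$, so it divides $N$. Therefore

$$F(x)=C_2\tau\lambda\,H(x/\lambda)$$

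is $\pi N$-periodic. For small $c_1$, we have $|F|\le\eta/2$ and $|\nabla F|\le\frac14$ everywhere.

**Step 2: the packet.** The position register is the space of functions on $(\pi\mathbb Z/\pi N\mathbb Z)^{11}$. Let $D_j$ multiply the Fourier mode $e^{2ik\cdot x/N}$ by $2k_j/N$, where $-N/2\le k_j<N/2$. These operators commute and have norm one. On trigonometric polynomials built from these modes, $D_j=-i\partial_j$.

Put $q=\lceil10\ell\rceil$, $J=\lfloor N/(4q)\rfloor$ and $w=60q$. Our choices ensure $w\le\lambda$ and $w<\pi N/2$. Define

$$f(t)=\frac1{2J+1}\sum_{|k|\le J}e^{2ikt/N},\qquad\varphi(x)=\prod_{j=1}^{11}f(x_j)^q .$$

All frequencies of $\varphi$ lie in $[-\frac12,\frac12]^{11}$. Let $|\varphi\rangle$ be its normalized restriction to the lattice. The norm we divide by is at least $\varphi(0)=1$. The state

$$\Omega=e^{-i\alpha\cdot D}|\varphi\rangle\otimes|0\rangle$$

has amplitudes proportional to $\varphi(x-\alpha)$, with the same normalization.

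We have $|f|\le1$ and $|f'|\le1/(2q)$. Summing the geometric series gives $|f(t)|\le2\pi q/|t|$ for $|t|\le\pi N/2$. At torus distance greater than $w$ from $\alpha$, some coordinate differs by more than $2\pi eq$. There, $\varphi(x-\alpha)$ and its first partial derivatives are at most $e^{1-q}$ in modulus. If $\Pi$ projects onto these distant positions, then $N\le1/\zeta$ gives

$$\|\Pi\Omega\|,\ \|\Pi D_j\Omega\|\le N^{11/2}e^{1-q}\le\zeta/100. \tag{4}$$

**Step 3: the circuit.** Set

$$W=\sum_x|x\rangle\langle x|\otimes e^{-iF(x)\sigma_Y},\qquad\psi(\alpha,\beta)=e^{-i\beta\cdot D}W\Omega,\qquad\hat O=I\otimes\sigma_X.$$

To answer a query at $(\alpha,\beta)$, replace $F$ by zero at positions farther than $w$ from $\alpha$. Report the cost, gradient and metric of the circuit with this modified gate held fixed. By (4), the state and each of its first partial derivatives change by at most $\zeta/50$. Each reported entry is therefore within $6\zeta/50$ of the truth, which leaves room for rounding. Since $w\le\lambda$, this proves (b).

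**Step 4: linearization.** Suppose $\operatorname{dist}(\alpha/\lambda,\mathcal Z)>1$, and put $p=\nabla F(\alpha)$. Lemma 1 gives

$$|p|\ge2\tau/\sqrt\vartheta\ge\tau.$$

It also gives $\|\nabla^2F\|\le\mu|\nabla F|$ on the ball of radius $w$ about $\alpha$, where $\mu=C\ell^2/\lambda$. Thus $\mu w^2=O(1/C_1)$. By Grönwall's inequality, $|\nabla F|\le e|p|$ on that ball.

Round $p$ to $p'\in(2/N)\mathbb Z^{11}$. Then $|p-p'|\le4\tau^2$ and $|p'|<\frac12$. Let $F_{\rm lin}(x)=F(\alpha)+p'\cdot(x-\alpha)$. On the ball,

$$|F-F_{\rm lin}|\le2\mu w^2|p|+4w\tau^2. \tag{5}$$

The function $F_{\rm lin}$ is well defined modulo $2\pi$ on the torus. Let $W'$ be the gate obtained by using it in place of $F$.

Put $u=p/|p|$ and $D_u=u\cdot D$, so that $\|D_u\|\le4$. Both $\Omega$ and $W'\Omega$ are trigonometric polynomials with frequencies in $(-1,1)^{11}$. The product rule therefore holds exactly:

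$$i[D_u,W']\Omega=-i(u\cdot p')\sigma_YW'\Omega. \tag{6}$$

By (4) and (5), the vectors $(W-W')\Omega$ and $(W-W')D_u\Omega$ have norm $O(\mu w^2|p|+w\tau^2+\zeta)$. Also $\big|u\cdot p'-|p|\big|\le4\tau^2$. For large $C_1$ and small $c_1$, these errors are arbitrarily small multiples of $|p|$. Hence (6) implies

$$\big\|\,i[D_u,W]\Omega+i|p|\sigma_YW\Omega\,\big\|\le\eta|p|. \tag{7}$$

**Step 5: the natural gradient.** Take $v=(u,-u)$. Then $\partial_v\psi=e^{-i\beta\cdot D}\,i[D_u,W]\Omega$. By (7), this vector is within $\eta|p|$ of $-i|p|\sigma_Y\psi$. In particular, $v^\top gv\le(1+\eta)^2|p|^2$.

Next, $-i\sigma_X\sigma_Y=\sigma_Z$, and $\langle\psi|\sigma_Z|\psi\rangle$ is an average of values $\cos2F(x)\ge1-\eta$. Therefore

$$\partial_v\mathcal L=2\operatorname{Re}\langle\psi|\sigma_X|\partial_v\psi\rangle\ge2(1-2\eta)|p|.$$

Since $\vartheta|p|^2\ge4\epsilon\delta$, equation (1) gives

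$$\mathcal G(\alpha,\beta)\ge\frac{4(1-2\eta)^2|p|^2}{(1+\eta)^2|p|^2+2\epsilon}>\delta .$$

This proves (a). □

## C PROOFS OF THE HARDNESS THEOREMS

### C.1 Proof of Theorem 1

The next lemma is a variant of the bound of Zhang (2006) for walks with a clock. We include a proof by the adversary method (Ambainis, 2002).

**Lemma 3 (Endpoint of a Walk).** *Let $X_0=0,X_1,\dots,X_n$ be a walk with independent uniform increments in $\{\pm1\}^5$, where $n\ge20$. A quantum algorithm that queries bits $[X_j=z]$ and outputs $X_n$ with probability at least $2/3$ makes at least $n/80$ queries.*

*Proof.* Regard the algorithm's purified state as a unit vector $\Psi\in L^2(\text{walks})\otimes\mathcal H$. Let $E_t$ be conditional expectation given $X_0,\dots,X_t$, and put $\Gamma=\sum_{t=0}^{\lfloor n/2\rfloor}E_t$. Initially $\langle\Psi|\Gamma|\Psi\rangle=\lfloor n/2\rfloor+1$. Operations independent of the walk preserve this quantity.

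Let $B$ be multiplication by $[X_j=z]$. It commutes with $E_t$ when $t\ge j$. A one-dimensional walk of $r$ steps has point probabilities at most $r^{-1/2}$. So for $t<j$,

$$\|BE_t\|^2=\|E_tBE_t\|\le(j-t)^{-5/2}.$$

In the Hadamard basis of the answer bit, a query is a direct sum of operators $I$ and $I-2B$. Its commutator with $\Gamma$ thus has norm at most $4\sum_{r\ge1}r^{-5/4}<20$. Each query changes $\langle\Psi|\Gamma|\Psi\rangle$ by less than 20.

Let $\Pi$ project onto correct outputs. The same estimate gives $\|E_t\Pi\|\le(n/2)^{-5/4}$ for $t\le n/2$. At the end of the algorithm,

$$\|E_t\Psi\|\le\|(I-\Pi)\Psi\|+\|E_t\Pi\|\le3^{-1/2}+10^{-5/4}<0.7 .$$

Hence $\langle\Psi|\Gamma|\Psi\rangle$ has fallen by at least $n/4$. □

*Proof of Theorem 1.* Take the largest $n$ with $T:=\nu(n+1)\le c_1/(\tau\lambda)$. Then $n=\Theta(1/(\tau\ell^4))$, and $n$ is large when $c$ is small. Given a walk, use the single track

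$$\gamma(t)=\sum_{j=1}^n(X_j-X_{j-1})\big(1-\chi(t/\nu-j+1)\big),\qquad t^+=T.$$

By the choice of $\nu$, this is a track system of size $T$. Its only tip is $(T,X_n)$. Apply Lemma 2, with the oracle from part (b).

For $t/\nu\in[j,j+1]$ with $1\le j\le n$, the track lies on the segment from $X_{j-1}$ to $X_j$. It contributes to $V(t,y)$ only if both endpoints are within distance 5 of $y$. For $t\ge T$ only $X_n$ matters, and for $t\le\nu$ the track is known. The restriction of $H$ to a unit ball is therefore determined by $O(1)$ bits $[X_j=z]$, whose addresses depend only on the center.

Consequently, each oracle query and each controlled use of $W^{\pm1}$ can be simulated with $O(1)$ bit queries: read the bits, act, and uncompute them.

By part (a), a $\delta$-stationary point determines a cell and locates the tip to within distance 4. Another $O(1)$ bit queries identify $X_n$. Lemma 3 now gives the lower bound $\Omega(n)$. □

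### C.2 Proof of Theorem 2

We use the following form of End-of-Potential-Line, which is complete for $\mathrm{PLS}\cap\mathrm{PPAD}$ (Göös et al., 2022, Theorem 1 and Section 2). Boolean circuits compute consistent successors and predecessors in a directed graph on $\{0,\dots,2^n-1\}^2$. Every edge has the form $(j,v)\to(j+1,v')$, all in-degrees and out-degrees are at most one, and $(0,0)$ has a successor. The task is to find an endpoint of a nontrivial path other than $(0,0)$.

**Tracks.** Let $L=10\nu2^n$. Place vertex $(j,v)$ at time $2\nu+4jL$ and position $(10v,0,0,0,0)$. Along an edge, move the first two coordinates through ten times the points

$$(v,0)\to(v,v')\to(0,v')\to(v',v')\to(v',0).$$

Each leg takes time $L$ and follows the profile $1-\chi(1+t/L)$ for $0\le t\le L$. Each nontrivial path becomes a track, and the path from $(0,0)$ is the main one.

On every leg, one coordinate equals $10v$ or $10v'$ and identifies the edge. Simultaneously active tracks are therefore at least 10 apart. Within time 2 of a layer, each track meeting that layer is within $\frac12$ of its own vertex. We thus have a track system of size $T=2^{O(n)}$, whose tips are exactly the solutions.

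Fix $\delta_0\in(\delta,4)$. Apply Lemma 2 at accuracy $\delta_0$, with $\epsilon=2^{-Cn}$ and $\zeta=\epsilon^3$, for a sufficiently large integer $C$. A $\delta_0$-stationary point locates a tip to within distance 4, and rounding recovers a solution.

**Compilation.** At any point, rounding coordinates identifies the $O(1)$ vertices and edges that could contribute to $V$. Thus $F$ can be evaluated to $O(n)$ bits in polynomial time. Reversible arithmetic and controlled rotations implement $W$ to error $O(\epsilon^3)$.

By the tail estimate behind (4), each of the eleven factors of $|\varphi\rangle$ is within $O(\epsilon^3)$ of a state with $O(n)$ nonzero, efficiently computable amplitudes. It can therefore be prepared to that accuracy with polynomially many gates.

In a suitably labeled Fourier basis,

$$D_j+I/N=\sum_{r=1}^{\log_2N}2^{-r}\sigma_Z^{(j,r)}.$$

The added multiple of $I$ changes only a global phase. We absorb the Fourier transforms into the fixed gates.

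The compilation changes $\psi$ and its first derivatives by $O(\epsilon^3)$, uniformly in the parameters. Since $\|(g+\epsilon I)^{-1}\|\le1/\epsilon$, it changes $\mathcal G$ by $O(\epsilon)<\delta_0-\delta$. Every $\delta$-stationary point of the compiled circuit therefore yields a solution. □

## D PROOF OF THEOREM 3

At the current point $\theta$, query $\mathcal L(\theta+u)$ on the tensor grid with $n=\lceil\ln(1/\tau)\rceil$ Chebyshev nodes per coordinate in $[-1,1]^P$. Let $p(u)$ interpolate the answers.

In one variable, the interpolation remainder is at most $2^n/(2^{n-1}n!)=2/n!$, and the Lebesgue constant is $\Lambda=O(\log n)$. Interpolating one coordinate at a time gives a uniform error

$$e_0\le2P\Lambda^{P-1}/n!+\Lambda^P\zeta=o(\tau^2).$$

Let $u^*$ minimize $p(u)+\frac\tau4|u|^2$ over $|u|\le1$. Then $u^*$ minimizes $f(u)=\mathcal L(\theta+u)+\frac\tau4|u|^2$ on that ball up to an error $2e_0$.

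If $|u^*|\ge\frac12$, comparison with $u=0$ shows that moving to $\theta+u^*$ lowers $\mathcal L$ by at least $\tau/16-2e_0\ge\tau/32$. Make this move and repeat. Since $|\mathcal L|\le1$, there are at most $64/\tau$ such rounds.

If $|u^*|<\frac12$, output $\theta+u^*$. To see that this is correct, note that $\|\nabla^2f\|\le5P$. If $|\nabla f(u^*)|\ge\tau/2$, a step of length $\tau/(10P)$ would stay in the ball and lower $f$ by at least $\tau^2/(40P)>2e_0$, which is impossible. Hence $|\nabla\mathcal L(\theta+u^*)|<\tau/2+\tau/4$, and $\mathcal G\le|\nabla\mathcal L|^2/\epsilon\le\delta$.

Each round uses $n^P$ queries. □

## E PROOF OF THEOREM 4

Constants in this appendix depend only on $P,\delta,\kappa$. Note that the number $n^2$ of levels is such a constant.

### E.1 Finite Displacements of a Stratum

Let $d(\phi,\phi')=\arccos|\langle\phi|\phi'\rangle|$ be the Fubini–Study distance. Let $\phi_s(\theta)$ be the state entering stratum $s$, so that $\phi_1=\psi_0$ and $\phi_{S+1}=\psi$. Define

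$$d_s(\theta,\theta')=d(\phi_s(\theta),\phi_s(\theta')),\qquad\rho^s_\theta(u)=d(U_s(u)\phi_s(\theta),\phi_s(\theta)),\qquad\rho_\theta=\sum_s\rho_\theta^s.$$

**Lemma 4.** *Write $u_s$ for the restriction of $u$ to $\Theta_s$. Then:*

*(i) $\rho_\theta^s$ is subadditive, and $\rho_\theta^s(u)\le(u_s^\top g_s(\theta)u_s)^{1/2}\le\|u_s\|_1$;*

*(ii) $\rho^s_{\theta'}(u)\le\rho^s_\theta(u)+2d_s(\theta,\theta')$;*

*(iii) $d_{s+1}(\theta,\theta+u)\le d_s(\theta,\theta+u)+\rho^s_\theta(u)$;*

*(iv) $|\mathcal L(\theta+u)-\mathcal L(\theta)|\le2\rho_\theta(u)$.*

*Proof.* Commutativity gives $U_s(u+v)=U_s(u)U_s(v)$. Subadditivity, (ii) and (iii) then follow from unitary invariance and the triangle inequality.

The curve $t\mapsto U_s(tu)\phi_s(\theta)$ has constant squared speed, equal to the variance of $\sum_{j\in\Theta_s}u_j\mathfrak g_j$. This variance is $u_s^\top g_su_s$, which proves the rest of (i). This constancy is the flatness in Proposition 1 of Anonymous (2026).

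For (iv), sum (iii) over $s$ and use that the cost is 2-Lipschitz in $d$. □

**Lemma 5.** *Let $A,E\subset\mathbb R^P$ be symmetric convex bodies.*

*(i) If $E\not\subseteq2A$, then $\operatorname{vol}\operatorname{conv}(A\cup E)\ge(1+4^{-P})\operatorname{vol}A$.*

*(ii) If $E\subseteq2A$ and $A\not\subseteq ME$, then $\operatorname{vol}E=O(\operatorname{vol}A/M)$.*

*Proof.* For (i), take $x\in E$ with $\|x\|_A>2$. The set $\frac34x+\frac14A$ lies in the hull and is disjoint from $A$.

For (ii), use John's theorem to change coordinates so that $A$ lies between the centered balls of radii $1$ and $\sqrt P$. A hyperplane separates some point of $A/M$ from $E$. Thus $E$ lies in a slab of half-width $\sqrt P/M$, and also in the ball of radius $2\sqrt P$. □

### E.2 The Induction

Put $J=(KM)^P$.

**Lemma 6.** *For $0\le k\le n^2$ there is a constant $C_k\ge P$ such that, whenever $\mathrm{Descend}_k(\theta)$ returns $(\theta',E)$, the set $E$ is a symmetric convex body and:*

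*(a) $\tilde{\mathcal L}(\theta')\le\tilde{\mathcal L}(\theta)-R_k$ and $\theta'-\theta\in R_kE$;*

*(b) $Q\subseteq E\subseteq C_k\epsilon^{-1/2}Q$;*

*(c) $\rho_\theta(u)\le C_kR_k$ for every $u\in R_kE$;*

*(d) the call makes at most $C_kJ(\operatorname{vol}E)^{1/n}$ queries.*

*Proof.* **Level zero.** Query $\theta$. Let $y$ be the reported gradient, and let $\tilde G$ be the symmetrized reported block metric plus $\epsilon I$. With $G=\bar g+\epsilon I$, the bound on $\zeta$ gives

$$0.9\,G\preceq\tilde G\preceq1.1\,G,\qquad|G^{-1/2}(y-\nabla\mathcal L)|\le\sqrt\delta/10.$$

If $y^\top\tilde G^{-1}y\le\delta/4$, then $\theta$ is blockwise $\delta$-stationary, and the whole computation halts.

Otherwise let $v=-\tilde G^{-1}y/(y^\top\tilde G^{-1}y)^{1/2}$. Then $v^\top Gv\le10/9$, $|v|^2\le2/\epsilon$ and $\partial_v\mathcal L\le-\sqrt\delta/3$. With $r=\epsilon\sqrt\delta/(24P)$, set

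$$\theta'=\theta+rv,\qquad E=\operatorname{conv}\big(Q\cup\{\pm rv/R_0\}\big).$$

Query $\theta'$ and return $(\theta',E)$. The true cost falls by at least

$$r\sqrt\delta/3-4Pr^2/\epsilon=\epsilon\delta/(144P)\ge R_0+2\zeta.$$

This proves (a). Since $r/R_0=O(1)$, (b) follows. The seminorm $\sum_s(u_s^\top g_su_s)^{1/2}$ is $O(1)$ on $E$, so Lemma 4(i) gives (c). Part (d) is immediate.

For the inductive step, write $R=R_{k-1}$ and $C=C_{k-1}$. We refer to the calls at level $k-1$ as *children*. Each returning child lowers $\tilde{\mathcal L}$ by at least $R$, and searches never raise it. There are thus at most $K$ children. Let $\theta^0$ be the starting point and $A_*$ the final value of $A$.

**Parts (a) and (b).** The decrease in (a) is the stopping rule. A search move $u$ lowers $\tilde{\mathcal L}$ by at least $\frac14\|u\|_{A_*}$, because $0\in\mathcal N$. The same holds for a child's move, which lies in $2RA_*$.

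All moves before the last therefore have total $A_*$-length at most $4KR$. The last has length at most $6KR$. So every point occupied at this level lies in $\theta^0+10KRA_*$, proving (a). Part (b) is inherited from the children.

**Part (c).** Let $\Delta_s$ be the maximum of $d_s(\theta^0,\theta)$ over $\theta^0$ and the children's starting points. Take $u\in10KRA_*$. By Carathéodory's theorem, $u=\sum_{i=1}^{P+1}10Ku^i$, where each $u^i$ lies in $RQ$ or in $R$ times a body returned by a child.

For a term of the second kind, apply subadditivity and the inductive hypothesis (c) at that child's starting point. Then transfer the bound to $\theta^0$ by Lemma 4(ii). For a term of the first kind, use Lemma 4(i) directly. This gives

$$\rho^s_{\theta^0}(u)\le(P+1)(10CKR+2\Delta_s). \tag{8}$$

The displacement to each child's starting point is such a vector $u$. Lemma 4(iii) therefore yields

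$$\Delta_{s+1}\le\Delta_s+(P+1)(10CKR+2\Delta_s),\qquad\Delta_1=0.$$

Since $S\le P$, every $\Delta_s$ is $O(KR)$. Summing (8) over $s$ proves (c).

**Part (d).** Consider one phase, with body $A$. Suppose its search starts at $\theta$ and selects $u^*$. Let its $i$-th child start at $\theta_i$ and return $E_i$. We claim that

$$A\subseteq ME_i\quad\Longrightarrow\quad i\le4C+2. \tag{9}$$

The argument is a discrete version of the variational principle of Ekeland (1974). The earlier children in this phase returned bodies inside $2A$, so

$$\|\theta_i-\theta-u^*\|_A\le2(i-1)R,\qquad\tilde{\mathcal L}(\theta_i)\le\tilde{\mathcal L}(\theta+u^*)-(i-1)R.$$

The routine did not return after the search, so $\|u^*\|_A\le4KR$. Hence $\theta_i-\theta\in6KRA$, and some $u\in\mathcal N$ satisfies

$$\theta+u-\theta_i\in(R/M)A\subseteq RE_i.$$

By (c) for the child and Lemma 4(iv), $\tilde{\mathcal L}(\theta+u)\le\tilde{\mathcal L}(\theta_i)+2CR+2\zeta$. Using $2\zeta\le R/5$, we obtain

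$$\tilde{\mathcal L}(\theta+u)+\tfrac14\|u\|_A\le\tilde{\mathcal L}(\theta+u^*)+\tfrac14\|u^*\|_A+\Big(2C+\tfrac12-\tfrac{i-1}2\Big)R .$$

Minimality of $u^*$ proves (9).

Let $A^+$ be the body at the end of the phase. Its queries fall into four groups.

- The search uses at most $(1+12KM)^P=O(J)$ queries, by volume comparison.
- At most one child has $E_i\not\subseteq2A$. Its body lies in $A^+$, so it uses $O(J(\operatorname{vol}A^+)^{1/n})$ queries.
- Among the other children, the first $4C+2$ use $O(J(\operatorname{vol}A)^{1/n})$ queries in total.
- Each remaining child has $\operatorname{vol}E_i=O(\operatorname{vol}A/M)$, by (9) and Lemma 5(ii). Since $M^{1/n}=K$, it uses $O(J(\operatorname{vol}A)^{1/n}/K)$ queries. There are at most $K$ such children.

The phase therefore costs $O(J(\operatorname{vol}A^+)^{1/n})$. By Lemma 5(i), the volume grows by a factor of at least $1+4^{-P}$ in every phase except possibly the last. Summing the geometric series proves (d). □

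### E.3 Completion of the Proof

The top-level call cannot return, because $R_{n^2}\ge3$ exceeds the range of $\tilde{\mathcal L}$. Every call has finitely many phases and children. The computation must therefore halt at level zero, at a blockwise $\delta$-stationary point.

At that moment there is one unfinished call per level. The count in part (d) applies to its searches and completed children, and its current body has volume $O(\epsilon^{-P/2})$ by (b). Since $K=O(\epsilon^{-1/n^2})$, the total number of queries is

$$O\big(J\epsilon^{-P/(2n)}\big)=O\big(\epsilon^{-P(n+1)/n^2-P/(2n)}\big)=O(\epsilon^{-3P/n})=O(\epsilon^{-\kappa}).\qquad\square$$
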